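# The Gittins Index under Finite and Random Horizons: A Tight Golden-Ratio Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Bayesian multi-armed bandit with independent arms and nonnegative rewards, played for a fixed or random number of periods. The Gittins index policy is optimal when the horizon is geometric, and it is often used when it is not. We determine the worst-case loss from doing so. For every horizon with increasing failure rate, including every fixed horizon, the Gittins policy with an explicit discount factor earns at least $(\sqrt5-1)/2\approx0.618$ of the reward of a clairvoyant who knows the realized horizon and plays optimally. No rule that sets the discount factor from the horizon distribution guarantees more, even for Bernoulli arms. For geometric horizons, the best possible ratio against the clairvoyant is exactly $e/(e+1)\approx0.731$. For fixed horizons, adding one commitment time to the Gittins policy gives a polynomial-time $0.658$-approximation of the Bayes-optimal policy, improving on the ratio $1/2-\epsilon$ of Guha and Munagala (2013). All three guarantees follow from splitting the prevailing charge of a pull into an immediate part and a deferred part.

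## 1. Introduction

Adaptive experiments are used to compare treatments, advertisements and product designs. In the Bayesian formulation, the experimenter holds a prior on each alternative, or arm, and pulls one arm per period to maximize her expected total reward. The dynamic program for this problem has a state space that is exponential in the number of arms. When rewards are discounted geometrically, Gittins (1979) shows that it is optimal to compute an index for each arm separately and pull the arm with the largest one.

Geometric discounting amounts to assuming that the experiment ends with the same probability in every period. Many experiments instead have a deadline, or become more likely to end as they age. The index theorem then fails (Berry and Fristedt 1985). A common response is to pick a discount factor anyway and follow the resulting index; see Villar et al. (2015) for clinical trials. This raises two questions. Which discount factor should be used, and how much can be lost?

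Goel et al. (2009) show that policies built from the Gittins index lose only a constant factor, but they do not identify the sharp constant. To our knowledge, the best published guarantee of any polynomial-time policy for a fixed horizon is $1/2-\epsilon$ (Guha and Munagala 2013). That guarantee is tight for the linear program from which it is derived, so an improvement requires a different upper bound on the optimum.

In this paper we give such a bound and answer both questions. Our benchmark is a clairvoyant who learns the realized horizon in advance, but must still learn about the arms by pulling them. The results are as follows.

- **The exact guarantee of the Gittins policy.** Let $\varphi=(\sqrt5-1)/2$. If the horizon has increasing failure rate (IFR), one scalar equation gives a discount factor under which the Gittins policy earns a fraction $\varphi$ of the clairvoyant reward (Theorem 1). The constant is best possible (Proposition 2). For a fixed horizon $T$, the discount factor is about $1-1/(0.618\,T)$. The natural choice $1-1/T$ has worst-case ratio $(T+1)/(2T)$.

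- **The value of knowing a geometric horizon.** Revealing a geometric horizon raises the optimal reward by a factor of at most $1+1/e$, and this is tight (Theorem 2). Hence no policy, efficient or not, can guarantee more than $e/(e+1)$ of the clairvoyant reward over all IFR horizons.

- **A better approximation for fixed horizons.** Following the Gittins policy up to a random time, and then staying with the current arm, earns at least $0.658$ of the optimum (Theorem 3). The policy needs one index computation per arm and solves no linear program.

## 2. Literature Review

Our work draws on index policies and on approximation algorithms for Bayesian bandits. We discuss each in turn.

### 2.1 Index Policies

Whittle (1980) proves the index theorem through a single-arm retirement problem. Weber (1992) proves it by attaching a *prevailing charge* to every pull and observing that the Gittins policy pays the largest charges first. We use both devices. In those proofs, rewards and charges are compared only after geometric discounting. Our Lemma 2 compares them period by period, which is possible because posterior means are martingales.

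Niño-Mora (2011) computes an index that depends on the remaining time, and Lattimore (2016) bounds the regret of the corresponding policy for Gaussian arms. Sellke and Valiant (2026) show that Thompson sampling makes at most twice as many expected mistakes as any other policy. We study the ordinary stationary index and the total reward, for arbitrary priors.

### 2.2 Approximation Algorithms

For a fixed horizon, Farias and Madan (2011) obtain the ratio $1/8$, and Guha and Munagala (2013) improve it to $1/2-\epsilon$. Both use linear programming relaxations, and their policies never return to an abandoned arm. Ma (2018) treats rewards that are not martingales. Guha (2026) treats the variant in which only one final selection is rewarded.

The closest work is Goel et al. (2009). They give constant-factor index-based policies for a fixed horizon, and also *discount-oblivious* policies that are within a constant factor for all horizons at once. Theorem 2 shows that the latter constant cannot exceed $e/(e+1)$. The observation that one can lock in the current expected reward by staying with an arm, which we use in Section 5, is standard in this literature.

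Frazier et al. (2014) compare optimal rewards under different geometric discount factors. Their worst-case "diamonds in the rough" instances combine a safe arm with many long shots, and our examples are built on that family. The clairvoyant benchmark under an IFR horizon is used by Chen et al. (2020) for product ranking.

## 3. The Model

There are finitely many independent arms. Each arm is a Markov chain on a countable state space and moves only when it is pulled. Pulling an arm in state $x$ yields expected reward $r(x)$, where $r$ is nonnegative and bounded. The next state $x'$ satisfies

$$
\mathbb E[r(x')\mid x]=r(x). \tag{1}
$$

Bayesian bandits have this form: $x$ is the posterior, $r(x)$ is the posterior mean reward, and (1) is the tower property. We make no other assumption on the priors or the observations.

A policy $\pi$ pulls one arm in each period $t=0,1,\dots$, based on the history and possibly on independent randomness. Let $\rho_t^\pi$ be its expected reward in period $t$. The optimal reward for a fixed horizon $T$ is

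$$
V(T)=\sup_\pi\sum_{t<T}\rho_t^\pi .
$$

### 3.1 Reward Maximization with a Random Horizon

The horizon $X$ is a positive integer with finite mean, independent of the arms. The experimenter knows its distribution but not its value. With $G_t=\Pr(X>t)$, her expected reward is

$$
R(\pi)=\sum_{t\ge0}G_t\,\rho_t^\pi .
$$

Thus a random horizon is equivalent to a nonincreasing discount sequence. The clairvoyant earns $\mathbb E[V(X)]$, which is at least $R(\pi)$ for every $\pi$. When $X\equiv T$, the clairvoyant reward is the Bayes-optimal reward $V(T)$.

**Example 1.** A *lottery arm* is a Bernoulli arm whose success probability is $1$ with prior probability $p$, and $0$ otherwise. Suppose there are many lottery arms and one safe arm with known mean $pL$, and let $p$ be very small.

With $j$ periods left, trying a fresh lottery arm is worth about $pj$, because a success can be repeated until the end. The optimal policy therefore tries lottery arms while more than $L$ periods remain, and then switches to the safe arm. A stationary index ranks the two options in the same way at all times, so it cannot make this switch. ∎

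## 4. The Tuned Gittins Policy

We first bound the clairvoyant reward and the reward of the Gittins policy in terms of one common sequence. We then choose the discount factor so that the two bounds are close.

### 4.1 Immediate and Deferred Rewards

Fix a real number $M>1$ and let $\beta=1-1/M$. The Gittins index of a state $x$ is

$$
\nu(x)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{k<\tau}\beta^k r(x_k)}{\mathbb E\sum_{k<\tau}\beta^k},
$$

where $x_0=x,x_1,\dots$ is the trajectory of the arm and $\tau$ ranges over its stopping times, possibly infinite. The Gittins policy $\pi_M$ pulls an arm of largest index, with ties broken arbitrarily. For finite chains, the indices can be computed in time polynomial in the number of states (Varaiya et al. 1985).

The *prevailing charge* of an arm is the smallest index it has had so far, including its current index. Let $\lambda_t^\pi$ be the prevailing charge of the arm that $\pi$ pulls in period $t$, and let

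$$
h_t=\mathbb E[\lambda_t^{\pi_M}].
$$

**Lemma 1 (Weber 1992).** *The sequence $h_t$ is nonnegative and nonincreasing. For every policy $\pi$ and every $s$,*

$$
\sum_{t<s}\mathbb E[\lambda_t^\pi]\le\sum_{t<s}h_t .
$$

*Under $\pi_M$, in each period every arm that is not pulled has index equal to its prevailing charge.*

The next lemma is the main structural result. It splits each charge into an amount $a_t$ that is earned once and an amount $g_t$ that may be earned in every period from $t$ on.

**Lemma 2.** *For every policy $\pi$ there are numbers $a_t,g_t\ge0$ such that, for all $t$,*

$$
a_t+Mg_t=\mathbb E[\lambda_t^\pi],\qquad \rho_t^\pi\le a_t+\sum_{u\le t}g_u .
$$

*For $\pi=\pi_M$, the inequality is an equality.*

In Example 1, the charge of the safe arm is entirely immediate, and that of a lottery arm is almost entirely deferred. The index trades the two kinds of reward at the fixed rate $M$, whereas the correct rate is the remaining time. No policy can do better than always collecting the more valuable kind. The Gittins policy does no worse than always collecting the less valuable one.

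**Proposition 1.** *Let $w_t\ge0$ be summable, and let $W_t=\sum_{u\ge t}w_u$. Then*

$$
\sum_t w_t\,\rho_t^{\pi_M}\ \ge\ \sum_t h_t\min\{w_t,\,W_t/M\}. \tag{2}
$$

*If $w_t$ is nonincreasing, then every policy $\pi$ satisfies*

$$
\sum_t w_t\,\rho_t^{\pi}\ \le\ \sum_t h_t\max\{w_t,\,W_t/M\}. \tag{3}
$$

Applying (3) with $w_t=\mathbf 1\{t<T\}$ and averaging over $T$ bounds the clairvoyant reward:

$$
\mathbb E[V(X)]\le\sum_t h_t\,\mathbb E\Big[\mathbf 1\{X>t\}\max\Big\{1,\frac{X-t}{M}\Big\}\Big]. \tag{4}
$$

The arms enter (2) and (4) only through the nonincreasing sequence $h_t$. It remains to compare the coefficients, which depend on the horizon alone.

### 4.2 IFR Horizons: The Golden-Ratio Guarantee

**Assumption 1.** The horizon is IFR: $\Pr(X=t+1\mid X>t)$ is nondecreasing over those $t$ with $G_t>0$.

Fixed, uniform, geometric and truncated geometric horizons all satisfy Assumption 1.

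> **Algorithm 1 (Tuned Gittins)**
> 1. Find the unique $m>0$ with $\mathbb E[(X-m)^+]=\varphi m$.
> 2. Set $M=m+\frac12$ and follow $\pi_M$.

Since $\varphi m\ge\mathbb E[X]-m$ and $\varphi(1+\varphi)=1$, we have $m\ge\varphi\,\mathbb E[X]>1/2$. Hence $M>1$. For a fixed horizon $T$, the solution is $m=\varphi T$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$
R(\pi_M)\ \ge\ \frac{\sqrt5-1}{2}\;\mathbb E[V(X)] .
$$

The equation for $m$ ensures that the coefficient in (2) is at least $\varphi$ times the coefficient in (4) in the early periods. This can fail in late periods, when deferred rewards have little time to pay off. The proof shows that the early excess always covers the late shortfall: their difference is bounded below by the expectation of a square.

The constant cannot be improved by a different choice of discount factor.

**Proposition 2.** *For every fixed horizon $T$, every $M>1$ and every $\epsilon>0$, there is a Bernoulli bandit, with each prior supported on at most two points, such that*

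$$
\frac{R(\pi_M)}{V(T)}\ \le\ \frac{\sum_{j=1}^T\min\{M,j\}}{\sum_{j=1}^T\max\{M,j\}}+\epsilon\ \le\ \varphi+\frac1T+\epsilon .
$$

The instance adds nearly safe decoy arms to Example 1. The Gittins policy spends its early periods on the decoys and its late periods on the lottery arms, which reverses the optimal order.

**Remark 1 (Matching the mean).** For a fixed horizon $T\ge2$, it is natural to take $M=T$. The coefficients in (2) are then $(T-t)/T$, and those in (4) are $1$. Since $h_t$ is nonincreasing, the ratio is at least $(T+1)/(2T)$, and Proposition 2 shows that this is exact. The worst-case guarantee is therefore better when the index is less patient than the horizon suggests.

### 4.3 A Special Case with an Exact Ratio over All Policies

Proposition 2 limits only Gittins policies. For a geometric horizon, we can determine the best ratio over all policies. Let $G_t=\beta^t$, so that $\mathbb E[X]=M$, and define

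$$
\kappa_M=\mathbb E[(X-M)^+]/M .
$$

**Theorem 2.** *For a geometric horizon with mean $M$, every instance satisfies*

$$
\mathbb E[V(X)]\le(1+\kappa_M)\,R(\pi_M).
$$

*For every $\epsilon>0$ there is a Bernoulli instance with positive rewards in which*

$$
\mathbb E[V(X)]\ge(1+\kappa_M-\epsilon)\sup_\pi R(\pi).
$$

*Moreover, $\kappa_M\le1/e$, and $\kappa_M\to1/e$ as $M\to\infty$.*

**Remark 2 (Discount-oblivious policies).** A policy that earns at least $c\,V(T)$ by time $T$, for every $T$, earns at least $c\,\mathbb E[V(X)]$ under every horizon distribution. By Theorem 2, no such guarantee holds on all instances with $c>e/(e+1)$.

## 5. Improved Approximation via Commitment

We now fix the horizon at $T$. The worst case for the Gittins policy has immediate rewards early and deferred rewards late. By (1), an early immediate reward need not be given up, because staying with an arm preserves its expected reward. Algorithm 2 uses this by committing at a random time.

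> **Algorithm 2 (Gittins with Commitment)**
> 1. Set $m=5T/9$ and $M=m+\frac12$.
> 2. Set $W_0=T$. For $t=0,\dots,T-1$, set $w_t=W_t/\min\{M,T-t\}$ and $W_{t+1}=W_t-w_t$.
> 3. Independently of the arms, draw $\tau\in\{0,\dots,T-1\}$ with $\Pr(\tau\ge t)=W_t/(T-t)$.
> 4. Follow $\pi_M$ in periods $0,\dots,\tau$. Afterwards, keep pulling the arm pulled in period $\tau$.

Step 3 is well defined because $W_{t+1}/W_t\le(T-t-1)/(T-t)$. In particular, $W_T=0$.

**Lemma 3.** *The expected reward of Algorithm 2 is $\sum_{t<T}w_t\,\rho_t^{\pi_M}$.*

Commitment thus changes the weights placed on the periods. Until about $M$ periods remain, the new weights are geometric, so the two terms in the minimum in (2) coincide. Only the final periods incur a loss.

**Theorem 3.** *For every instance and every $T$, Algorithm 2 earns at least $0.658\,V(T)$.*

**Remark 3 (Comparison with Guha and Munagala 2013).** With one pull per period and explicitly given state spaces, Theorem 3 raises their ratio from $1/2-\epsilon$ to $0.658$. The running time is polynomial in $T$ and the total number of states. Posterior trees may be cut at depth $T$ and made absorbing there, which preserves both (1) and $V(T)$. Their result also covers simultaneous pulls and produces irrevocable policies, which ours does not.

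## 6. Conclusion

We have determined the worst-case performance of the Gittins index policy for IFR horizons, when the discount factor is set from the horizon distribution. The best guarantee is $(\sqrt5-1)/2$, and long fixed horizons are the worst case. We have also determined the exact value of knowing a geometric horizon, and improved the approximation ratio for finite-horizon Bayesian bandits to $0.658$.

Two questions remain. Over all policies and all IFR horizons, the best ratio against the clairvoyant lies between $\varphi$ and $e/(e+1)$, and we do not close this gap. We also do not determine the best polynomial-time ratio for a fixed horizon.

## Appendix A. Proofs in Section 4

We use two elementary facts.

**Fact 1.** Let $y_t,y'_t\ge0$ satisfy $\sum_{t<s}y_t\le\sum_{t<s}y'_t$ for every $s$. If $z_t\ge0$ is nonincreasing, then $\sum_tz_ty_t\le\sum_tz_ty'_t$.

This follows by writing $z_t=\int_0^\infty\mathbf 1\{z_t>v\}\,dv$, since each set $\{t:z_t>v\}$ is an initial segment.

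**Fact 2.** If $M=m+\frac12$, then $W/M$ is a convex combination of $w$ and $(W-w/2)/m$. Therefore

$$
\min\Big\{w,\frac WM\Big\}\ge\min\Big\{w,\frac{W-w/2}{m}\Big\},\qquad
\max\Big\{w,\frac WM\Big\}\le\max\Big\{w,\frac{W-w/2}{m}\Big\}.
$$

*Proof of Lemma 1.* Write $\nu_i$ and $\lambda_i$ for the current index and prevailing charge of arm $i$, so that $\lambda_i\le\nu_i$. We claim that whenever $\pi_M$ pulls arm $i$,

$$
\nu_j=\lambda_j\le\lambda_i\qquad\text{for all }j\ne i .
$$

This holds in period 0, when all indices equal their charges. Suppose it holds for a pull of arm $i$. If the new index of $i$ exceeds its old charge, then $i$ has the strictly largest index and is pulled again at the same charge. Otherwise all indices again equal their charges, and the next arm pulled has the largest charge. The claim follows by induction, and it gives the last statement of the lemma.

Now fix the entire trajectory of every arm. The charges of the successive pulls of an arm form a nonincreasing sequence that does not depend on the policy. By the claim, $\pi_M$ always takes a largest remaining entry of these sequences. Its charges are therefore nonincreasing, and its first $s$ charges have the largest sum among all collections of $s$ entries. Taking expectations completes the proof. ∎

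*Proof of Lemma 2.* For a state $x$ and a number $\lambda\ge0$, define the surplus

$$
S(x,\lambda)=\frac1M\sup_{\tau\ge0}\mathbb E\sum_{k<\tau}\beta^k\big(r(x_k)-\lambda\big)\ \ge 0.
$$

By (1), $\mathbb E[r(x_k)]=r(x)$ for all $k$. Taking $\tau=\infty$ gives the lower bound below. Dropping the charges and using $r\ge0$ gives the upper bound:

$$
r(x)-\lambda\le S(x,\lambda)\le r(x). \tag{5}
$$

By the definition of the index, the supremum over $\tau\ge1$ is nonpositive when $\lambda\ge\nu(x)$ and nonnegative when $\lambda\le\nu(x)$. In the first case $S(x,\lambda)=0$. In the second case, conditioning on the first transition gives

$$
S(x,\lambda)=\frac{r(x)-\lambda}{M}+\beta\,\mathbb E[S(x',\lambda)\mid x]. \tag{6}
$$

Consider one pull of an arm in state $x$ with prevailing charge $\lambda\le\nu(x)$. Its next charge is $\lambda'=\min\{\lambda,\nu(x')\}$. We have $S(x',\lambda')=S(x',\lambda)$, because both sides vanish when $\lambda'\ne\lambda$. Define

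$$
S^+=\mathbb E[S(x',\lambda)\mid x],\qquad a=r(x)-S^+,\qquad g=S^+-S(x,\lambda).
$$

Applying (5) at $x'$ and using (1) gives $r(x)-\lambda\le S^+\le r(x)$. Hence $0\le a\le\lambda$. Multiplying (6) by $M$ and using $M\beta=M-1$ gives $a+Mg=\lambda$. In particular, $g\ge0$.

Let $a_t$ and $g_t$ be the expectations of $a$ and $g$ for the pull that $\pi$ makes in period $t$. Let $\Phi_t$ be the sum of the surpluses of all arms, at their prevailing charges, at the start of period $t$. We have $\Phi_0=0$, and only the pulled arm changes its surplus. Hence

$$
\mathbb E[\Phi_{t+1}]=\sum_{u\le t}g_u .
$$

The pull in period $t$ has conditional expected reward $a+S^+$. The other arms have nonnegative surplus, so $\rho_t^\pi\le a_t+\mathbb E[\Phi_{t+1}]$. Under $\pi_M$, the other arms have zero surplus by Lemma 1, and equality holds. ∎

*Proof of Proposition 1.* Lemma 2 and a change in the order of summation give

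$$
\sum_tw_t\,\rho_t^\pi\le\sum_t\Big(w_t\,a_t+\frac{W_t}{M}\,Mg_t\Big),
$$

with equality for $\pi_M$. The $t$-th term on the right lies between $\mathbb E[\lambda_t^\pi]\min\{w_t,W_t/M\}$ and $\mathbb E[\lambda_t^\pi]\max\{w_t,W_t/M\}$. This proves (2). If $w_t$ is nonincreasing, then so is $\max\{w_t,W_t/M\}$, and (3) follows from Lemma 1 and Fact 1. ∎

*Proof of Theorem 1.* We use the identities $1-\varphi=\varphi^2$ and $\varphi^3=2\varphi-1$.

For $G_t>0$, let $Y_t$ have the distribution of $(X-t-\frac12)/m$ conditional on $X>t$. Apply (2) with $w_t=G_t$, for which $W_t=\mathbb E[(X-t)^+]$. Together with (4) and Fact 2, this gives

$$
R(\pi_M)\ge\sum_th_tG_t\min\{1,\mathbb EY_t\},\qquad
\mathbb E[V(X)]\le\sum_th_tG_t\,\mathbb E\max\{1,Y_t\}.
$$

Define

$$
\delta_t=G_t\big(\min\{1,\mathbb EY_t\}-\varphi\,\mathbb E\max\{1,Y_t\}\big),
$$

with $\delta_t=0$ when $G_t=0$. By Fact 1, it suffices to show that every partial sum of $\delta_t$ is nonnegative. An IFR distribution has a geometrically bounded tail, so $\sum_t\delta_t$ converges absolutely.

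*Step 1: It suffices to bound the full sum.* Under Assumption 1, the distribution of $X-t$ given $X>t$ is stochastically nonincreasing in the integer $t$. Consequently, for every real $u\ge0$ with $\Pr(X>u)>0$,

$$
k(u):=\mathbb E\Big[\Big(\frac{X-u}{m}-1\Big)^+\,\Big|\,X>u\Big]\le k(\lfloor u\rfloor)\le k(0)=\varphi. \tag{7}
$$

Let $t^*$ be the first integer $t\ge0$ with $G_t=0$ or $\mathbb EY_t<1$. For $t<t^*$, (7) gives

$$
\delta_t=\varphi\,G_t\big(\varphi-k(t+\tfrac12)\big)\ge0. \tag{8}
$$

If $t^*=\infty$ or $G_{t^*}=0$, the proof is complete. Otherwise, for $t\ge t^*$ with $G_t>0$,

$$
\delta_t=G_t\,\mathbb E[\psi(Y_t)],\qquad\text{where }\psi(y)=y-\varphi\max\{1,y\}. \tag{9}
$$

The function $\psi$ is increasing, so $\mathbb E[\psi(Y_t)]$ is nonincreasing in $t$. Thus $\delta_t$ is first nonnegative and then nonpositive. It therefore suffices to show that $\sum_t\delta_t\ge0$.

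*Step 2: The late periods.* Let $Z$ have the distribution of $(X-t^*)/m$ conditional on $X>t^*$. Since $\psi$ is concave, its value at the midpoint of an interval is at least its average over that interval. By (9),

$$
\sum_{t\ge t^*}\delta_t
\ge\mathbb E\Big[\mathbf 1\{X>t^*\}\int_{t^*}^X\psi\Big(\frac{X-u}{m}\Big)du\Big]
=m\,G_{t^*}\,\mathbb E\int_0^Z\psi(y)\,dy. \tag{10}
$$

*Step 3: The early periods.* The function $k$ is convex on each interval $[t,t+1)$, because the conditioning event does not change there. Also $G_t\ge G_{t^*}$ for $t<t^*$. Hence (8) gives

$$
\sum_{t<t^*}\delta_t\ge\varphi\,G_{t^*}\int_0^{t^*}\big(\varphi-k(u)\big)\,du .
$$

Let $K(v)=\mathbb E[(Z+v-1)^+]$. For $u\le t^*$, the distribution of $X$ given $X>u$ is stochastically dominated by that of $X$ given $X>t^*$. Therefore $k(u)\le K((t^*-u)/m)$. Combining this with (7),

$$
\sum_{t<t^*}\delta_t\ge\varphi\,m\,G_{t^*}\int_0^{t^*/m}\big(\varphi-K(v)\big)^+dv .
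$$

The function $K$ is nondecreasing, and $K(t^*/m)\ge k(0)=\varphi$. The integrand thus vanishes for $v\ge t^*/m$, and the integral may be extended to $[0,\infty)$. Restricting it to $[0,\varphi]$ and dropping the positive part gives

$$
\sum_{t<t^*}\delta_t\ge\varphi\,m\,G_{t^*}\int_0^{\varphi}\big(\varphi-K(v)\big)\,dv. \tag{11}
$$

*Step 4: Combining the two parts.* By (10) and (11), $\sum_t\delta_t\ge m\,G_{t^*}\,\mathbb E[\xi(Z)]$, where

$$
\xi(z)=\varphi\int_0^\varphi\big(\varphi-(z+v-1)^+\big)\,dv+\int_0^z\psi(y)\,dy .
$$

For $z\ge0$, the two terms are

$$
\varphi^3-\frac\varphi2\big((z-\varphi^2)^+\big)^2+\frac\varphi2\big((z-1)^+\big)^2
\qquad\text{and}\qquad
\frac{z^2}2-\varphi z-\frac\varphi2\big((z-1)^+\big)^2 .
$$

Hence

$$
\xi(z)\ \ge\ \varphi^3-\frac\varphi2(z-\varphi^2)^2+\frac{z^2}2-\varphi z\ =\ \frac{\varphi^2}{2}(z-1)^2\ \ge\ 0 .
$$

This completes the proof. ∎

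*Proof of Proposition 2.* Fix $\eta\in(0,1)$. We let $p\to0$, and the constants in $O(\cdot)$ may depend on $T$, $M$ and $\eta$. Let $b=(1-\eta)pM$, and let $d$ be the number of $j\in\{1,\dots,T\}$ with $j>M$. The instance has three kinds of Bernoulli arms:

- one safe arm with known success probability $b$;
- $T$ lottery arms as in Example 1;
- $d$ decoys, each with success probability $1$ with prior probability $2\eta p$, and success probability $b$ otherwise.

We first order the indices. By (1), $\nu(x)\le Mr(x)$ in every state. This bound and the rule "stop after the first failure" show that the index of a fresh lottery arm lies between $pM-O(p^2)$ and $pM$. The same rule shows that the index of a fresh decoy is at least

$$
\frac{2\eta pM+(1-2\eta p)\,b}{1+O(p)}=(1+\eta)pM-O(p^2).
$$

After a failure, a decoy has index $b$ and a lottery arm has index $0$. The safe arm has index $b$. For small $p$, and until its first success, $\pi_M$ therefore pulls each decoy once and then pulls fresh lottery arms.

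We bound its reward according to the period $t$ and the source of the first success.

- If $t<d$ and the decoy has success probability $1$, the event has probability at most $2\eta p$, and the total reward is at most $T$.
- If $t<d$ and the decoy has success probability $b$, the event has probability at most $b\le pM$. Conditional on it, the expected sum of the success probabilities of all arms is $O(p)$. The expected total reward is thus $1+O(p)$.
- If $t\ge d$, the event has probability at most $p$, and the total reward is at most $T-t$.

Since $t<d$ exactly when $T-t>M$, we obtain

$$
R(\pi_M)\le p\sum_{j=1}^T\min\{M,j\}+2\eta pT^2+O(p^2).
$$

Now consider the policy that tries fresh lottery arms in the first $d$ periods and stays with one if it succeeds. If none succeeds, it uses the safe arm for the remaining periods. This policy shows that

$$
V(T)\ge(1-p)^T(1-\eta)\,p\sum_{j=1}^T\max\{M,j\}.
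$$

Taking $\eta$ small and then $p$ small proves the first inequality.

For the second inequality, we have

$$
\sum_{j=1}^T\min\{M,j\}\le\int_0^T\min\{M,z\}\,dz+\frac T2,\qquad
\sum_{j=1}^T\max\{M,j\}\ge\int_0^T\max\{M,z\}\,dz\ge\frac{T^2}2 .
$$

It remains to show that the ratio of the two integrals is at most $\varphi$. Let $x=M/T$. For $x\ge1$, the ratio is $1/(2x)<\varphi$. For $x<1$, it is $x(2-x)/(1+x^2)$, and

$$
\varphi(1+x^2)-x(2-x)=(1+\varphi)(x-\varphi)^2\ge0 . \qquad∎
$$

*Proof of Theorem 2.* For $w_t=\beta^t$ we have $W_t/M=\beta^t$. Hence (2) and (3) recover the classical identity

$$
\sup_\pi R(\pi)=R(\pi_M)=\sum_t\beta^th_t .
$$

By memorylessness, the coefficient of $h_t$ in (4) is $\beta^t\,\mathbb E\max\{1,X/M\}=\beta^t(1+\kappa_M)$. This proves the first claim.

For the second claim, take $n$ lottery arms and a safe arm with mean $pM$. Every initial index is at most $pM$, so $h_t\le pM$ and $\sup_\pi R(\pi)\le pM^2$. For $T\le n$, the policy of Example 1 gives

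$$
V(T)\ge(1-p)^n\,p\sum_{j=1}^T\max\{M,j\}.
$$

Moreover,

$$
\mathbb E\sum_{j=1}^X\max\{M,j\}=\sum_{j\ge1}\beta^{j-1}\max\{M,j\}=M\,\mathbb E\max\{M,X\}=M^2(1+\kappa_M).
$$

Taking $n$ large and then $p$ small proves the claim.

Finally, write $M=q+f$ with $q$ an integer and $0\le f<1$. Then $\mathbb E[(X-M)^+]=\beta^q(M-f)$, so

$$
\kappa_M=\beta^q\,(1-f/M)\le e^{-q/M}e^{-f/M}=1/e .
$$

The same formula shows that $\kappa_M\to1/e$. ∎

## Appendix B. Proofs in Section 5

*Proof of Lemma 3.* Conditional on $\tau=t$, every period after $t$ has expected reward $\rho_t^{\pi_M}$, by (1). The total weight on $\rho_t^{\pi_M}$ is therefore

$$
\Pr(\tau\ge t)+(T-t-1)\Pr(\tau=t)=(T-t)\Pr(\tau\ge t)-(T-t-1)\Pr(\tau\ge t+1).
$$

This equals $W_t-W_{t+1}=w_t$. ∎

*Proof of Theorem 3.* Let $c=0.658$. For $t<T$, define

$$
\ell_t=\min\Big\{w_t,\frac{W_t-w_t/2}{m}\Big\},\qquad
u_t=\max\Big\{1,\frac{T-t-1/2}{m}\Big\}.
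$$

By Lemma 3, Proposition 1 and Fact 2, Algorithm 2 earns at least $\sum_{t<T}h_t\ell_t$, and $V(T)\le\sum_{t<T}h_tu_t$. By Fact 1, it suffices to show that

$$
D(s):=\sum_{t<s}(\ell_t-c\,u_t)\ge0\qquad\text{for }s=0,\dots,T .
$$

Let $q$ be the largest integer strictly below $M$. Since $1<M<T+1$, we have $1\le q\le T$. Let $t^*=T-q$. We also use

$$
\beta=\frac{2m-1}{2m+1}\le e^{-1/m},
$$

which follows from $\ln\frac{1+z}{1-z}\ge2z$ with $z=1/(2m)<1$.

*Case 1: $s\le t^*$.* For $t<t^*$ we have $T-t\ge M$. Hence $\ell_t=w_t=T\beta^t/M$ and $u_t=(T-t-\frac12)/m$. With $x=s/m$,

$$
\sum_{t<s}\ell_t=T(1-\beta^s)\ge T(1-e^{-x})\ge\frac{Tx}{1+x},\qquad
\sum_{t<s}u_t=Tx\Big(1-\frac{5x}{18}\Big).
$$

The maximum of $(1+x)(1-5x/18)$ is $529/360$, which is less than $1/c$. Thus $D(s)\ge0$.

*Case 2: $s=T$.* For $t\ge t^*$ we have $T-t<M$. The weights $w_t$ then all equal $T\beta^{t^*}/q$, and

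$$
\ell_t=\frac{T\beta^{t^*}}{q}\cdot\frac{T-t-1/2}{m},\qquad u_t=1. \tag{12}
$$

Let $y=q/m$, so that $y<2$. Summing over all periods,

$$
\sum_{t<T}\ell_t=T-T\beta^{T-q}\Big(1-\frac y2\Big)
\ge T-Te^{-9/5}\,e^{y}\Big(1-\frac y2\Big)
\ge T\Big(1-\frac{e^{-4/5}}2\Big)>0.7753\,T .
$$

The second inequality holds because $e^y(1-y/2)$ is maximized at $y=1$. On the other hand, convexity of $z\mapsto\max\{1,z/m\}$ gives

$$
\sum_{t<T}u_t\le\int_0^T\max\{1,z/m\}\,dz=\frac{T^2+m^2}{2m}=\frac{53}{45}\,T .
$$

Since $c\cdot53/45<0.775$, we have $D(T)\ge0$.

*Case 3: $t^*<s<T$.* By (12), the increments of $D$ are decreasing from $t^*$ on. Hence $D(s)\ge\min\{D(t^*),D(T)\}\ge0$. ∎

## References

Berry, D. A., and B. Fristedt (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall.

Chen, N., A. Li, and S. Yang (2020). Revenue maximization and learning in product ranking. arXiv:2012.03800.

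Farias, V. F., and R. Madan (2011). The irrevocable multiarmed bandit problem. *Operations Research* 59(2).

Frazier, P., D. Kempe, J. Kleinberg, and R. Kleinberg (2014). Incentivizing exploration. *ACM Conference on Economics and Computation.*

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B* 41(2).

Goel, A., S. Khanna, and B. Null (2009). The ratio index for budgeted learning, with applications. *ACM-SIAM Symposium on Discrete Algorithms.* arXiv:0810.0558.

Guha, S. (2026). Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

Guha, S., and K. Munagala (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory.*

Ma, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research* 43(3). arXiv:1306.1149.

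Niño-Mora, J. (2011). Computing a classic index for finite-horizon bandits. *INFORMS Journal on Computing* 23(2).

Sellke, M., and G. Valiant (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Varaiya, P., J. Walrand, and C. Buyukkoc (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control* 30(5).

Villar, S. S., J. Bowden, and J. Wason (2015). Multi-armed bandit models for the optimal design of clinical trials: Benefits and challenges. *Statistical Science* 30(2).

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4).

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* 42(2).
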